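# An interior-point algorithm with balanced Newton steps and a √(n/3) iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xu showed that a full-Newton step algorithm for linear optimization, started near the central path, reaches accuracy $\varepsilon$ in about $7\sqrt n\log(n\mu^0/\varepsilon)$ iterations. We keep their Newton system and starting assumptions, and rescale the primal and dual parts of the direction by explicit factors. The bound becomes $\lceil(\sqrt{n/3}+1/2)\log(n\mu^0/\varepsilon)\rceil$, with one linear system per iteration and no line search. If the step length is common to both parts and the right-hand side depends only on the iterate, invariance of the same type of neighborhood cannot give a leading factor below $\sqrt{n/2}$. The new bound also holds for semidefinite optimization, with an exact two-dimensional search in place of the explicit factors.

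*Keywords:* Interior-point algorithm; Full-Newton step; Primal and dual step lengths; Complexity analysis

## 1. Introduction

We study the linear optimization (LO) pair

$$\text{(P)}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. Products, quotients and square roots of vectors are coordinatewise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm.

The central path consists of the strictly feasible points with $xs=\mu e$, $\mu>0$. The distance to it is measured by

$$\sigma(x,s;\mu)=\sigma(v)=\|e-v\|,\qquad v=\sqrt{xs/\mu}.$$

We assume that a strictly feasible $(x^0,y^0,s^0)$ and a number $\mu^0>0$ are given which satisfy

$$\sigma(x,s;\mu)\le\tfrac12,\qquad x^Ts\le n\mu. \tag{1}$$

These are the starting assumptions of Zhang and Xu [8], except that they have equality in the second condition.

A full-Newton step interior-point method (IPM) solves one linear system per iteration and multiplies $\mu$ by a fixed factor $1-\theta$. Theorem 4.9 of [8] has $\theta=1/(7\sqrt n)$ and the bound $7\sqrt n\log((2\sqrt2-1)n\mu^0/\varepsilon)$. Darvay [2] uses twice the direction of [8], with $\theta=1/(2\sqrt n)$. For the classical direction, Roos, Terlaky and Vial [6] obtain $\theta=1/\sqrt{2n}$, and their estimates also allow $\theta$ of about $1/\sqrt n$. Bounds of smaller order are known for methods with heavier iterations, which compute weights when $m\ll n$ [3] or solve nonlinear equations [9].

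We show that $\theta\sim\sqrt{3/n}$ is possible with one Newton system and $O(n)$ further operations per iteration. The order $\sqrt n$ is unchanged, and the leading constant is about twelve times smaller than in [8]. Retuning a full-Newton step method cannot give this gain: Proposition 4.9 shows that a common step length, with any right-hand side determined by the iterate, can preserve (1) on all problems only if $\theta\le\sqrt{2/n}+O(1/n)$.

The reason is that the worst case for a full step has its second-order error concentrated in one coordinate. Such a coordinate blocks only one of the primal and dual steps. We shorten that step and lengthen the other, which repairs the coordinate and keeps the duality gap below $n\mu$. Separate step lengths are standard in practice, and prescribing the product $x_js_j$ of a blocking coordinate recalls a heuristic of Mehrotra [4]. Our contribution is a rule for which the gain holds in the worst case.

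Section 2 defines the direction, Section 3 states the algorithm, and Section 4 contains the analysis. Section 5 concludes.

## 2. A balanced Newton direction

### 2.1. The scaled system

At a strictly feasible point, the direction of [8] solves

$$A\triangle x=0,\qquad A^T\triangle y+\triangle s=0,\qquad s\triangle x+x\triangle s=\mu v-xs. \tag{2}$$

The vectors $d_x=v\triangle x/x$ and $d_s=v\triangle s/s$ are orthogonal. Hence

$$p:=d_x+d_s=e-v,\qquad q:=d_x-d_s$$

satisfy $\|p\|=\|q\|=\sigma(v)$. For real $\alpha,\beta$, let

$$x^+=x+\alpha\triangle x,\qquad y^+=y+\beta\triangle y,\qquad s^+=s+\beta\triangle s. \tag{3}$$

This point satisfies the equality constraints. It is strictly feasible exactly when

$$\bar x:=v+\alpha d_x>0,\qquad \bar s:=v+\beta d_s>0,$$

and we have $x^+s^+=\mu\bar x\bar s$. The choice $\alpha=\beta=2$ is Darvay's step [2], for which $\bar x=e+q$ and $\bar s=e-q$.

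### 2.2. The new search direction

Choose an index $j$ that maximizes $|q_j|$, and put $\xi=|q_j|$. A tilde over a vector means that its $j$th entry is replaced by zero.

If $\xi\le0.8$, we take $\alpha=\beta=2$. If $q_j>0.8$, we compute

$$u=\xi^2-0.64,\qquad k=\max\left\{0,\,-\frac{v^T\tilde q}{v^Tp}\right\},$$

$$g=v_j(\xi-k)+k(1-\xi^2),\qquad h=(1-k^2)(\xi^2-p_j^2),$$

and take

$$\gamma=\frac{u}{g+\sqrt{g^2+uh}},\qquad \alpha=2+2\gamma(1+k),\qquad \beta=2-2\gamma(1-k). \tag{4}$$

If $q_j<-0.8$, we apply the same formulas to $-q$ and interchange $\alpha$ and $\beta$.

We call (3), with these factors, the *balanced step*. The number $\gamma$ makes $\bar x_j\bar s_j=0.36$, and $k$ controls the duality gap. Lemmas 4.4 and 4.5 show that the formulas are well defined whenever the algorithm uses them.

## 3. Generic feasible primal–dual IPM with balanced steps

The parameter $\mu$ is updated before the Newton system is solved.

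> **Input:** accuracy $\varepsilon>0$; update parameter $\theta\in(0,1)$; a strictly feasible $(x^0,y^0,s^0)$ and $\mu^0>0$ satisfying (1).
>
> **begin**
> &emsp;$(x,y,s):=(x^0,y^0,s^0)$; $\mu:=\mu^0$;
> &emsp;**while** $x^Ts>\varepsilon$
> &emsp;&emsp;$\mu:=(1-\theta)\mu$;
> &emsp;&emsp;solve (2) and compute $\alpha,\beta$ as in Section 2.2;
> &emsp;&emsp;$(x,y,s):=(x+\alpha\triangle x,\ y+\beta\triangle y,\ s+\beta\triangle s)$;
> &emsp;**endwhile**
> **end**

## 4. Complexity analysis

We analyze one balanced step under the condition

$$\sigma(v)<1\qquad\text{and}\qquad\sigma(v/\lambda)\le\tfrac12\ \text{ for some }\lambda\ge1. \tag{5}$$

We first show that the step leads from (5) to (1). We then choose $\theta$ so that the update of $\mu$ leads from (1) back to (5).

### 4.1. Some basic results

Put $\hat v=v/\|v\|$ and write $p=\pi-t\hat v$, where $\pi^Tv=0$.

**Lemma 4.1.** *If (5) holds, then $v\ge e/2$, $\|\pi\|\le1/2$ and $t\ge-1/2$.*

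**Proof.** Each entry of $v/\lambda$ is at least $1/2$, which gives the first claim. The vector $\pi$ is the projection of $e-v/\lambda$ onto $v^\perp$, which gives the second. Finally, $t=\hat v^T(v-e)\ge\hat v^T(v/\lambda-e)\ge-1/2$. □

**Lemma 4.2.** *Let the vectors $f,z$ satisfy $\|f\|+\|z\|<1$, and put $\omega=\sqrt{(1-\|f\|)^2-\|z\|^2}$. Then $e+f\pm z>0$ and*

$$\left|1-\sqrt{(1+f_i)^2-z_i^2}\right|\le\eta_i:=|f_i|+\frac{z_i^2}{1-\|f\|+\omega}\quad\text{for all }i.$$

*Moreover, $\|\eta\|\le1-\omega$.*

**Proof.** Positivity follows from $1+f_i\ge1-\|f\|>|z_i|$. The number $a_i=\sqrt{(1+f_i)^2-z_i^2}$ is at least $\omega$, and

$$1+f_i-a_i=\frac{z_i^2}{1+f_i+a_i}.$$

This proves the coordinatewise bound. Since $\|z^2\|\le\|z\|^2=(1-\|f\|)^2-\omega^2$, we obtain $\|\eta\|\le\|f\|+(1-\|f\|-\omega)=1-\omega$. □

### 4.2. Properties of the balanced step

Condition (5) is assumed throughout this subsection.

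**Lemma 4.3.** *If $\xi\le0.8$, then $\bar x,\bar s>0$, $\bar x^T\bar s\le n$ and $\|e-\sqrt{\bar x\bar s}\|^2\le0.2$.*

**Proof.** Here $\bar x=e+q>0$ and $\bar s=e-q>0$, so $\bar x^T\bar s=n-\|q\|^2$. The squared proximity is $\sum_i\phi(q_i^2)$, where

$$\phi(a)=(1-\sqrt{1-a})^2=2-a-2\sqrt{1-a}$$

is convex. Its sum over the coordinates is therefore maximized at a vertex of the polytope $\{a:0\le a_i\le0.64,\ \sum_ia_i\le1\}$. Thus it is at most $\phi(0.64)+\phi(0.36)=0.2$. □

Interchanging the primal and dual variables replaces $q$ by $-q$. So it remains to treat $q_j=\xi>0.8$, which we assume in the next three lemmas. Put

$$r=\|\tilde q\|,\qquad R=\sqrt{1-\xi^2}.$$

Then $r\le R<0.6$, $0<u<0.36$ and $R^2=0.36-u$. By Lemma 4.1,

$$t^2=\|p\|^2-\|\pi\|^2\ge\xi^2+r^2-\tfrac14. \tag{6}$$

**Lemma 4.4.** *One has $v^Tp<0$, $k<0.7$ and $\xi-k\ge0.1+1.5u$. If $k>0$, then $\tilde q=kt\hat v+w$, where $w^Tv=0$ and*

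$$\|w\|^2+\tfrac34k^2\le R^2. \tag{7}$$

**Proof.** By (6), $|t|>1/2$ and $|t|>r$. Since $t\ge-1/2$, it follows that $t>0$, and so $v^Tp=-t\|v\|<0$.

If $k>0$, then $k=\hat v^T\tilde q/t<1$, which gives the decomposition of $\tilde q$. Inequality (6) says that $\frac34-t^2\le R^2-r^2$. Hence

$$\|w\|^2+\tfrac34k^2=r^2+k^2(\tfrac34-t^2)\le r^2+k^2(R^2-r^2)\le R^2.$$

Whether or not $k=0$, we thus have $k\le2R/\sqrt3<0.7$. This gives $\xi^2-k^2\ge0.16+7u/3$. The Cauchy–Schwarz inequality gives $\xi+k\le\sqrt{7/3}<1.55$. Dividing the first estimate by the second proves the bound on $\xi-k$. □

We shall compare $g$ with

$$g_0=\tfrac12(\xi-k)+k(1-\xi^2)=\tfrac12\xi-k(\xi^2-\tfrac12).$$

Lemmas 4.1 and 4.4 show that

$$g_0>0,\qquad g-g_0=(v_j-\tfrac12)(\xi-k)\ge0. \tag{8}$$

**Lemma 4.5.** *The number $\gamma$ in (4) is well defined and positive, and*

$$2g\gamma+h\gamma^2=u,\qquad \gamma v_j\le\tfrac13,\qquad 2g_0\gamma\le u.$$

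**Proof.** We claim that

$$2g+ah\ge\max\{3uv_j,\,2g_0\}\qquad\text{for }0\le a\le\tfrac23. \tag{9}$$

Lemma 4.4 gives $2g\ge0.2v_j+3uv_j$. Together with (8), this proves (9) when $h\ge0$.

If $h<0$, then $|p_j|>\xi>0.8$. As $p_j\le1/2$, this forces $v_j>1.8$. Also $h\ge-R^2$, so $ah\ge-0.24$. Now (9) follows from $0.2v_j>0.36$ and $2(g-g_0)\ge2\cdot1.3\cdot0.1=0.26$.

The function $2ga+ha^2$ vanishes at $a=0$. By (9), it is at least $u$ at $a=1/(3v_j)\le2/3$. The smallest positive solution of $2ga+ha^2=u$ therefore exists and is at most $1/(3v_j)$. This solution is the number $\gamma$ in (4). Applying (9) with $a=\gamma$ gives $u\ge2g_0\gamma$. □

The gain in coordinate $j$ is governed by $g$. The loss in the other coordinates will be governed by

$$G=\|\tilde q+k\tilde p\|+\tilde q^Tp+kr^2.$$

The next lemma compares the two.

**Lemma 4.6.** *One has $u(G-g)\le0.15\,g_0$.*

**Proof.** Put $\rho=uR/((u+0.15)\xi)$. Since $(u+0.15)^2\ge0.6u$,

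$$\rho^2\le\frac{u(0.36-u)}{0.6(0.64+u)}\le\frac1{14}. \tag{10}$$

The last inequality is equivalent to $14u^2-4.44u+0.384\ge0$, and this quadratic has negative discriminant.

*Case $k=0$.* Here $g_0=\xi/2$ and $G\le R\bigl(1+\sqrt{1-p_j^2}\bigr)$. The tangent to the concave function $\sqrt{1-a^2}$ at $a=1/2$ gives

$$\sqrt{1-p_j^2}\le\frac{\sqrt3}2+\frac{v_j-1/2}{\sqrt3}.$$

Using $R/\sqrt3\le\xi$ and (8), we obtain $G-g\le(1+\sqrt3/2)R-g_0$. Since $(2+\sqrt3)^2<14$, inequality (10) yields

$$u(G-g)\le(2+\sqrt3)\rho\,(u+0.15)g_0-ug_0\le0.15\,g_0.$$

*Case $k>0$.* By Lemma 4.4, $\tilde q+kp=w+k\pi$ and $\tilde q^Tp=w^T\pi-kt^2$. Setting an entry to zero does not increase the norm. Hence Lemma 4.1 and (6) give

$$G\le\tfrac32\|w\|+k(\tfrac12+r^2-t^2)\le\tfrac32\|w\|+k(\tfrac34-\xi^2).$$

As $g\ge g_0$, it suffices to prove $uG\le(u+0.15)g_0$. This is the inequality

$$E:=uG+(u+0.15)k(\xi^2-\tfrac12)\le\tfrac12(u+0.15)\xi.$$

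Substituting $\xi^2=u+0.64$, we find

$$E\le\tfrac32u\|w\|+k\bigl(0.26u+0.14(u+0.15)\bigr).$$

By (7) and the Cauchy–Schwarz inequality,

$$\frac{E}{(u+0.15)\xi}\le\sqrt{\frac94\rho^2+\frac43\left(0.26\rho+0.14\frac R\xi\right)^2}.$$

Since $\rho<0.27$ and $R/\xi<0.75$, the expression under the root is less than $0.21<1/4$. □

**Theorem 4.7.** *Let $(x,y,s)$ be strictly feasible and suppose that (5) holds. Then the balanced step is strictly feasible, and*

$$\sigma(x^+,s^+;\mu)\le\tfrac12,\qquad (x^+)^Ts^+\le n\mu.$$

**Proof.** By Lemma 4.3 and symmetry, we may assume $q_j=\xi>0.8$. From (4),

$$\bar x=e+f+z,\qquad\bar s=e+f-z,\qquad\text{where }f=\gamma(q+kp),\quad z=q+\gamma(p+kq).$$

*The duality gap.* By orthogonality, $\bar x^T\bar s=\|v\|^2+\alpha v^Td_x+\beta v^Td_s$. This equals $n-\|q\|^2$ when $\alpha=\beta=2$. Hence

$$\bar x^T\bar s=n-\|q\|^2+2\gamma\,v^T(q+kp).$$

The definition of $k$ ensures that $v^T\tilde q+kv^Tp\le0$. With Lemma 4.5, we get

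$$\bar x^T\bar s\le n-\xi^2+2\gamma v_j\xi\le n-\xi^2+\tfrac23\xi<n.$$

*Coordinate $j$.* Expanding and using Lemma 4.5,

$$\bar x_j\bar s_j=(1+f_j)^2-z_j^2=1-\xi^2+2g\gamma+h\gamma^2=0.36.$$

Since $f_j\ge\gamma(\xi-k)>0$, the sum $\bar x_j+\bar s_j$ is positive. So both entries are positive.

*The other coordinates.* Lemmas 4.1 and 4.5 give $\gamma\le2/3$. Thus $\|\tilde f\|\le\frac23(r+k)<1$. From $\|p\|=\|q\|$ we have $\|\tilde p\|^2-r^2=\xi^2-p_j^2$, and therefore

$$\|\tilde z\|^2-\|\tilde f\|^2=r^2+2\gamma(\tilde q^Tp+kr^2)+h\gamma^2.$$

It follows that

$$(1-\|\tilde f\|)^2-\|\tilde z\|^2=1-r^2-2\gamma G-h\gamma^2=1-r^2-u-2\gamma(G-g).$$

Here $1-r^2-u\ge\xi^2-u=0.64$. Moreover, $2\gamma(G-g)\le0.15$. This is clear if $G\le g$, and otherwise it follows from $2\gamma\le u/g_0$ and Lemma 4.6.

Consequently Lemma 4.2 applies to $\tilde f,\tilde z$, with $\omega\ge\sqrt{0.49}=0.7$. The remaining entries of $\bar x$ and $\bar s$ are positive, and

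$$\|e-\sqrt{\bar x\bar s}\|^2\le(1-0.6)^2+(1-0.7)^2=\tfrac14.\qquad□$$

### 4.3. Fixing the parameter

We choose

$$\theta=\frac1{1+\sqrt{n/3}},\qquad\text{that is,}\qquad 1-\theta=\frac1{1+\sqrt{3/n}}. \tag{11}$$

**Lemma 4.8.** *If (1) holds and $\mu$ is updated with (11), then the new vector $v$ satisfies (5).*

**Proof.** Let $v^-$ be the scaled vector before the update. Then $v=\lambda v^-$, where $\lambda^2=1+\sqrt{3/n}$ and $1<\lambda<2$. The second part of (5) is immediate. Since $\|v^-\|^2\le n$,

$$\sigma(v)^2=\lambda\,\sigma(v^-)^2+(\lambda-1)\bigl(\lambda\|v^-\|^2-n\bigr)\le\frac\lambda4+n(\lambda-1)^2=\frac\lambda4+\frac3{(\lambda+1)^2}.$$

The last expression is convex in $\lambda$, with value $1$ at $\lambda=1$ and $5/6$ at $\lambda=2$. So it is less than $1$. □

For large $n$, the value (11) is out of reach for a common step length. This remains true if the threshold is changed, the right-hand side of (2) is replaced by any function of the iterate, and a line search is allowed.

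**Proposition 4.9.** *Let $n\ge3$, $\tau,\theta\in(0,1)$, $\mu=1$ and $x=s=v=(1-\tau,1,\dots,1)^T$, so that $\sigma(v)=\tau$ and $x^Ts\le n$. Fix $d\in R^n$ and define the search direction by $d_x+d_s=d$. Suppose that, for every LO problem for which $(x,s)$ is feasible, some common step length gives a positive pair with*

$$\sigma(x^+,s^+;1-\theta)\le\tau,\qquad (x^+)^Ts^+\le n(1-\theta).$$

*Then*

$$\theta\le\frac{\sqrt{2n}+3}{n-\sqrt{2n}}=\sqrt{\frac2n}+O\!\left(\frac1n\right).$$

**Proof.** We may assume $n\theta>3$. Put $\nu=1-\tau$. After a step of length $\alpha$, the gap is $\|v\|^2+\alpha v^Td$, independently of $A$. Since $\|v\|^2>n-1>n(1-\theta)$, there is a unique $\alpha_0$ at which the gap equals $n(1-\theta)$, and it lies between $0$ and every admissible step length.

The set of positive pairs with $xs\ge(1-\theta)\nu^2e$ is convex, and it contains both the old and the new iterate. Hence it contains the point with step length $\alpha_0$, for every $A$.

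Put $l=\alpha_0d/2$, and let $e_i$ be the $i$th unit vector. The vectors $l+\|l\|e_i$ and $l-\|l\|e_i$ are orthogonal and sum to $\alpha_0d$. Some matrix $A$ has the first in its null space and the second in its row space. Thus, for every $i$,

$$v_i+l_i>0,\qquad (v_i+l_i)^2-\|l\|^2\ge\nu^2-\theta. \tag{12}$$

In particular $\nu l_1>-1$, so that

$$\sum_{i>1}l_i=v^Tl-\nu l_1<\frac{3-n\theta}2<0.$$

Let $T^2=\sum_{i>1}l_i^2$ with $T\ge0$. Then $n\theta-3\le2\sqrt n\,T$, and some $i>1$ has $-1<l_i<0$. Applying (12) to this index and to $i=1$ gives

$$T^2+l_1^2+\nu^2\le1+\theta,\qquad T^2\le2\nu l_1+\theta.$$

Adding these, we obtain $2T^2\le1+2\theta\le(1+\theta)^2$. Therefore $n\theta-3\le\sqrt{2n}\,(1+\theta)$, which is the claim. □

### 4.4. Complexity bound

**Theorem 4.10.** *Let $(x^0,y^0,s^0)$ be strictly feasible, with $\sigma(x^0,s^0;\mu^0)\le1/2$ and $(x^0)^Ts^0\le n\mu^0$, and let $0<\varepsilon<n\mu^0$. With $\theta$ as in (11), all iterates of the algorithm are strictly feasible and satisfy (1). The algorithm reaches $x^Ts\le\varepsilon$ after at most*

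$$\left\lceil\left(\sqrt{\frac n3}+\frac12\right)\log\frac{n\mu^0}{\varepsilon}\right\rceil \tag{13}$$

*iterations. Each iteration requires one solution of (2) and $O(n)$ further arithmetic operations and square roots.*

**Proof.** Lemma 4.8 and Theorem 4.7 show, by induction, that strict feasibility and (1) hold after every iteration. After $N$ iterations we thus have

$$x^Ts\le n\mu^0\bigl(1+\sqrt{3/n}\bigr)^{-N}.$$

The bound follows from $\log(1+a)\ge2a/(2+a)$ with $a=\sqrt{3/n}$. The operation count is clear from Section 2.2. □

### 4.5. Extension to semidefinite optimization

Consider the problem

$$\min\{\operatorname{tr}CX:\ \operatorname{tr}A_iX=b_i\ (1\le i\le m),\ X\succeq0\}$$

over symmetric matrices of order $n$, with dual slack $S=C-\sum_iy_iA_i$. For a strictly feasible pair, the Nesterov–Todd scaling [5] provides a nonsingular $B$ and a matrix $V\succ0$ with

$$B^{-1}XB^{-T}=B^TSB=\sqrt\mu\,V.$$

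Put $\sigma(X,S;\mu)=\|I-V\|_F$. Let $D_S$ be the orthogonal projection of $I-V$ onto the span of the matrices $B^TA_iB$, and let $D_X=I-V-D_S$. With $\bar X=V+\alpha D_X$ and $\bar S=V+\beta D_S$, the new iterates are $\sqrt\mu\,B\bar XB^T$ and $\sqrt\mu\,B^{-T}\bar SB^{-1}$. Their squared proximity is

$$\Psi(\alpha,\beta)=\sum_{i=1}^n\Bigl(1-\sqrt{\lambda_i(\bar X\bar S)}\Bigr)^2,$$

where $\lambda_i$ denotes the $i$th eigenvalue.

We choose $(\alpha,\beta)$ to minimize $\Psi$ subject to $\bar X,\bar S\succeq0$ and $\operatorname{tr}\bar X\bar S\le n$. Such plane searches are familiar from potential reduction methods [7].

**Theorem 4.11.** *Let $(X^0,S^0)$ be strictly feasible, with $\sigma(X^0,S^0;\mu^0)\le1/2$ and $\operatorname{tr}X^0S^0\le n\mu^0$, and let $0<\varepsilon<n\mu^0$. With the update (11) and the exact plane search above, the iterates remain strictly feasible, and the number of iterations needed to reach $\operatorname{tr}XS\le\varepsilon$ is at most (13).*

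**Proof.** It suffices to show that, after an update of $\mu$, the search returns a positive definite pair with $\Psi\le1/4$. The proof of Lemma 4.8 applies with the Frobenius norm, so (5) holds for $V$.

The function $\operatorname{tr}\bar X\bar S=\operatorname{tr}V(\bar X+\bar S)-\operatorname{tr}V^2$ is affine in $(\alpha,\beta)$. Since $V\succ0$, the admissible pairs $(\bar X,\bar S)$ form a compact set. The choice $\alpha=\beta=2$ gives the pair $I\pm Q$, where $Q=D_X-D_S$ and $\|Q\|_F<1$. This pair is admissible and has $\Psi\le\sum_i\lambda_i(Q)^4<1$. Hence a minimizer exists, and its matrices $\bar X_*,\bar S_*$ are positive definite.

Let $W\succ0$ satisfy $W\bar X_*W=\bar S_*$, and consider the affine function

$$L(\alpha,\beta)=n+\operatorname{tr}\bar X\bar S-\operatorname{tr}(W\bar X+W^{-1}\bar S).$$

For positive definite $\bar X,\bar S$ one has (cf. Alberti [1])

$$2\sum_i\sqrt{\lambda_i(\bar X\bar S)}\le\operatorname{tr}(W\bar X+W^{-1}\bar S),$$

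with equality if $W\bar XW=\bar S$. Indeed, the sum on the left is the nuclear norm of $(\bar S^{1/2}W^{-1/2})(W^{1/2}\bar X^{1/2})$, which is at most the product of the Frobenius norms of the two factors.

Thus $L\le\Psi$ near the minimizer, with equality at it. As $\Psi$ is differentiable there, the gradients agree. So the minimizer also minimizes $L$ over the whole set $\{(\alpha,\beta):\operatorname{tr}\bar X\bar S\le n\}$. It remains to find a point of this set with $L\le1/4$.

Express all matrices in an orthonormal eigenbasis of $W$, and list their $n^2$ entries with the diagonal first. Let $e,v,d_x,d_s$ now stand for the vectors of $I,V,D_X,D_S$. Apply the rule of Section 2.2, choosing $j$ among the first $n$ positions.

Lemma 4.1 holds, with $v_i\ge1/2$ for $i\le n$. Lemmas 4.4–4.6 and the computations in Theorem 4.7 use only inner products, the value $e^Te=n$, and the relations $p_j=1-v_j$ and $v_j\ge1/2$. They therefore remain valid. Together with the argument of Lemma 4.3, they give $\bar x^T\bar s\le n$ and $\bar x_i,\bar s_i>0$ for $i\le n$. Since $W$ is diagonal, the arithmetic–geometric mean inequality yields

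$$L\le\sum_{i\le n}\bigl(1-\sqrt{\bar x_i\bar s_i}\bigr)^2+\sum_{i>n}\bar x_i\bar s_i.$$

If $\xi\le0.8$, the first sum is at most $0.2$, and the terms of the second equal $-q_i^2\le0$. Otherwise, let $\eta$ be the vector of Lemma 4.2 for $\tilde f,\tilde z$. For $i>n$ we have $\bar x_i\bar s_i=f_i^2-z_i^2\le\eta_i^2$. Hence $L\le0.4^2+\|\eta\|^2\le1/4$. □

## 5. Conclusions

Rescaling the primal and dual parts of the direction of [8] lowers the leading factor of the iteration bound from $7\sqrt n$ to $\sqrt{n/3}$, under the same starting assumptions and with one Newton system per iteration. This passes the limit $\sqrt{n/2}$ that holds for a common step length in the setting of Proposition 4.9. We have not shown that the constant $1/\sqrt3$ is optimal. Finding the best constant for two step lengths, and an explicit rule for the semidefinite case, are left open.
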